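# Network Design with Nonlinear Load Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let each vertex $v$ of a graph with $m$ edges have a monotone subadditive load function on its sets of incident edges, given by a value oracle. The weighted degree is the linear case. Suppose that $x$ is a fractional spanning tree, that no single edge loads $v$ by more than $b(v)$, and that rounding $x$ independently loads $v$ by at most $b(v)$ in expectation. In randomized polynomial time we compute a spanning tree that costs no more than $x$ and gives every vertex $v$ load $O(b(v))$, with an absolute constant. Under the same assumptions on loads, we round the cut relaxation of any skew supermodular connectivity requirement, given a separation oracle and non-negative costs. There we lose a factor $2^{O(\log^* m)}$ in cost and load.

When the load is the $p$-norm of a sum of non-negative weight vectors of any dimension, for an integer $p\ge2$, this yields a $(1,O(p/\log p))$-approximation for spanning trees. We also treat arbitrary down-closed constraints. If every vertex accepts an independent sample of density $12x$ with probability at least $49/50$, we find a spanning tree, no more expensive than $x$, whose edges at each vertex are covered by two acceptable sets and one further edge. Neither "two" nor "one" can be reduced.

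## 1 Introduction

Let $G=(V,E)$ be an undirected graph with $m$ edges, in which parallel edges are allowed and loops are not. We write $\delta(S)$ for the set of edges with exactly one end in $S\subseteq V$. A *load function* of $v\in V$ is a monotone function $\ell_v:2^{\delta(v)}\to\mathbb Q_+$ with $\ell_v(\emptyset)=0$. For $F\subseteq E$, we abbreviate $\ell_v(F\cap\delta(v))$ to $\ell_v(F)$. The function is *subadditive* if $\ell_v(F\cup F')\le \ell_v(F)+\ell_v(F')$ always holds.

Fukunaga and Nagamochi [10] measured the load on a node of a network by its weighted degree, which is a linear load function. This describes a device with one resource. With many resources, the load is a norm of a vector of weighted degrees. If only certain sets of links can be served together, the load may be the number of time slots needed. These functions are subadditive but not linear, and in general not submodular.

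A function $f:2^V\to\mathbb Z$ with $f(\emptyset)=f(V)=0$ is *skew supermodular* if, for all $S,S'\subseteq V$,
$$f(S)+f(S')\le\max\{f(S\cap S')+f(S\cup S'),\ f(S\setminus S')+f(S'\setminus S)\}.$$
An edge set $F$ is *$f$-connected* if $|F\cap\delta(S)|\ge f(S)$ for all $S$. We study the following problem.

**Load Bounded Survivable Network Problem (LoadBoundedNetwork):** Given $G$, costs $c:E\to\mathbb Q_+$, a skew supermodular $f$, value oracles for load functions $\ell_v$, and bounds $b(v)>0$, find a cheapest $f$-connected set $F$ with $\ell_v(F)\le b(v)$ for all $v$.

In LoadBoundedTree, $F$ must be a spanning tree, and costs may have any sign. An *$(\alpha,\beta)$-approximation* returns, on a feasible instance, a network of cost at most $\alpha$ times the optimum with $\ell_v(F)\le\beta b(v)$ for all $v$.

Both problems contain the assignment of jobs to machines. Under standard complexity assumptions, therefore, $\beta$ cannot be constant even for norms [1, 19]. We ask instead whether connectivity, and the need to satisfy all vertices at once, add anything to the rounding loss already present at a single vertex.

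For $q\in\mathbb R_+^E$, let $R(q)$ contain each edge $e$ independently with probability $\min\{1,q(e)\}$, and define the *expected load*
$$L_v(q)=\mathbb E\,\ell_v(R(q)).$$
For a fractional solution $x$, the set $R(x)$ need not be connected, and its largest load may far exceed every $L_v(x)$. We show that loads close to $L_v(x)$ can nevertheless be achieved at all vertices simultaneously. Assume that the loads are subadditive, and that $L_v(x)\le b(v)$ and $\ell_v(\{e\})\le b(v)$ for all $v$ and $e$.

- If $x$ is a fractional spanning tree, we find a spanning tree of cost at most $c^Tx$ with loads at most $577\,b(v)$ (Corollary 1).
- If $x$ satisfies the cut relaxation for $f$, this relaxation has a separation oracle, and $c\ge0$, we find an $f$-connected set of cost $2^{O(\log^*m)}c^Tx$ with loads $2^{O(\log^*m)}b(v)$. For each fixed $t$, we can instead have cost $O(c^Tx)$ and loads $O(\log^{(t)}m)\,b(v)$ (Theorem 3). Here $\log^{(t)}$ is the $t$-fold logarithm, taken to be at least 1.

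The result for trees has a form for all monotone loads (Theorem 1), which gives the statement on down-closed constraints in the abstract (Corollary 2). Unlike the Lovász local lemma, that statement puts no bound on the degrees of $G$.

For $p$-norms of $d$ weighted degrees, with integer $p\ge2$, we obtain a $(1,O(p/\log p))$-approximation for trees. For $d$ separate weighted degree constraints per vertex, we obtain a $(1,O(\log d/\log\log d))$-approximation (Corollary 3). Both extend to survivable networks with an additional factor $2^{O(\log^*m)}$ (Corollary 4).

Our algorithms use randomness only to estimate expected loads, and they succeed with probability at least $1-2^{-m}$. We have not optimized the constants.

### Previous Works

Jain [13] introduced iterative rounding for survivable networks. Singh and Lau [20] and Lau et al. [15] adapted it to degree bounds. For weighted degrees with prescribed weights, Fukunaga and Nagamochi [10] obtained ratios $(1,4)$ for trees and $(2,7)$ for survivable networks. For linear loads, their ratios are better than ours. They also allowed edges whose weight is allocated by the solution, which we do not treat. We use their rule of discarding a constraint once few of its edges remain.

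Zenklusen [21] and Linhares et al. [18] handled trees with a matroid constraint at each vertex. With $d$ linear constraints per vertex, iterative relaxation for matroid bases has an error linear in $d$; see [4]. Randomized and discrepancy-based roundings [2, 3, 5] give concentration for linear functions, and a union bound then introduces a dependence on the number of vertices.

For scheduling, Harris and Srinivasan [12] obtained the factor $O(\log d/\log\log d)$ with $d$ resources, and Deng et al. [7] obtained a logarithmic factor for symmetric norms. We know of no earlier rounding of trees for general norms or subadditive loads whose loss is independent of the graph, and of no earlier rounding of survivable networks for such loads.

Our main analytic tool comes from work on Talagrand's discrete convexity problem. Lemma 1 restates, for unequal probabilities, the square majorant of Fang and Wang [9], which builds on the method of Li [17]. We apply it infinitesimally, as a bound on a Hessian. Nearly uncorrelated directions were brought into iterative rounding by Bansal [2]; we construct ours from a theorem of Cohen et al. [6]. Steering by the Hessian of a potential is familiar from discrepancy algorithms such as [16].

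### Organization

Section 2 shows how to move a fractional solution while keeping many expected loads under control. Section 3 applies this to spanning trees and gives the tightness examples. Section 4 treats survivable networks, and Section 5 contains concluding remarks.

## 2 Moving a Fractional Solution

We write $1_F$ for the incidence vector of $F$, and $x(F)$ for $\sum_{e\in F}x(e)$. The function $L_v$ is monotone, is multilinear on $[0,1]^E$, and satisfies $L_v(1_F)=\ell_v(F)$. If $\ell_v$ is subadditive, then
$$L_v(q+q')\le L_v(q)+L_v(q').\tag{1}$$
To see this, draw $u_e$ uniformly from $[0,1)$. Split the edges with $u_e<q(e)+q'(e)$ according to whether $u_e<q(e)$.

**Lemma 1** (cf. [9, 17]). *Let $g:2^D\to\mathbb R$ be monotone. For $\lambda\in(0,\infty)^D$, let $M(\lambda)$ be the expectation of $g$ when each $e\in D$ is chosen independently with probability $\lambda_e/(1+\lambda_e)$. For every $\lambda$, there are numbers $a_I\ge0$ such that*
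$$M\big((\lambda_e\rho_e)_{e\in D}\big)\le M(\lambda)+\sum_{I\subseteq D}a_I\Big(\prod_{e\in I}\rho_e-1\Big)\qquad\text{for all }\rho\in(0,\infty)^D.$$

*Proof.* Up to an additive constant, $g$ is a non-negative combination of indicators of up-closed families. So let $g$ be such an indicator. For $S\subseteq D$, put
$$\chi^\rho_e(S)=\begin{cases}\lambda_e^{-1/2}&\text{if }e\in S,\\-\rho_e\lambda_e^{1/2}&\text{if }e\notin S.\end{cases}$$
Let $\tilde g$ be the multilinear polynomial with $\tilde g(\chi^{\mathbf 1}(S))=g(S)$ for all $S$, and let $\hat g_I$ be its coefficients.

If $g(S)=1$, then $g=1$ on all supersets of $S$. Hence $\tilde g$ becomes the constant 1 when each variable $e\in S$ is set to $\lambda_e^{-1/2}$. It follows that $g(S)\le\tilde g(\chi^\rho(S))^2$ for all $S$, with equality when $\rho=\mathbf 1$.

Under the distribution with parameters $\lambda_e\rho_e$, the variables $\chi^\rho_e$ are independent, with mean 0 and variance $\rho_e$. Thus
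$$M\big((\lambda_e\rho_e)_e\big)\le\sum_I\hat g_I^2\prod_{e\in I}\rho_e,$$
with equality when $\rho=\mathbf 1$. Take $a_I=\hat g_I^2$. □

For $\gamma\in[0,1/4]$ and $z\ge0$, define
$$\lambda_\gamma(z)=\Big(\frac{3z}{1+z}\Big)^{1/(1+2\gamma)},\qquad \pi_\gamma(z)=\frac{\lambda_\gamma(z)}{1+\lambda_\gamma(z)}.$$
We apply $\pi_\gamma$ to vectors coordinatewise. After this change of variables, every expected load is concave on average along nearly uncorrelated directions.

**Lemma 2.** *Let $g:2^D\to\mathbb R$ be monotone, let $\Psi(z)=\mathbb E\,g(R(\pi_\gamma(z)))$, and fix $z\in(0,1/2]^D$. Let $y$ be a random vector with finite second moments such that*
$$\mathbb E\Big(\sum_e\alpha_ey_e\Big)^2\le\sum_e(1+2\gamma+2z_e)\,\alpha_e^2\,\mathbb E y_e^2\qquad\text{for all }\alpha\in\mathbb R^D.\tag{2}$$
*Then $\mathbb E\,y^T\nabla^2\Psi(z)\,y\le0$.*

*Proof.* Let $\tau=\log\lambda_\gamma$. Direct differentiation gives
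$$\tau''(z)=-(1+2\gamma)(1+2z)\,\tau'(z)^2.$$
Apply Lemma 1 at $\lambda_\gamma(z)$. For fixed $y$ and small $|s|$,
$$\Psi(z+sy)\le\Psi(z)+\sum_Ia_I\Big(\exp\sum_{e\in I}\big[\tau(z_e+sy_e)-\tau(z_e)\big]-1\Big).$$
Equality holds at $s=0$, so we may compare the second derivatives there:
$$y^T\nabla^2\Psi(z)y\le\sum_Ia_I\Big[\Big(\sum_{e\in I}\tau'(z_e)y_e\Big)^2+\sum_{e\in I}\tau''(z_e)y_e^2\Big].$$
By (2), each bracket has non-positive expectation. □

The lemma remains valid when further edges are sampled with fixed probabilities, since averaging over them preserves monotonicity. The next lemma produces directions that satisfy (2).

**Lemma 3.** *Consider $r$ homogeneous linear equations on $\mathbb R^I$, and numbers $\theta_i>0$ with $\theta(I)>r$. There are a bounded random solution $\xi$ of the equations and a non-zero vector $\sigma\in\mathbb R_+^I$ such that*

(a) $\mathbb E(\sum_i\alpha_i\xi_i)^2\le\sum_i\sigma_i\alpha_i^2$ *for all $\alpha\in\mathbb R^I$;*

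(b) $\mathbb E\,\xi(J)^2\ge(1-\theta(J))\,\sigma(J)$ *for all $J\subseteq I$.*

*In particular, $\xi_i=0$ whenever $\sigma_i=0$.*

*Proof.* Let the columns of the $I\times r$ matrix $B$ be the coefficient vectors of the equations. By [6, Theorem 2], there is a diagonal matrix $W$ with entries in $[0,1]$ and with the following two properties:

- the orthogonal projection $\Pi$ onto the column space of $WB$ has $\Pi_{ii}\le\theta_i$ for all $i$;
- $\sum_{i:W_{ii}\ne1}\theta_i\le r$.

The second property implies $W\neq0$. Put $\sigma_i=W_{ii}^2$ and $\xi=W(\mathrm{Id}-\Pi)\eta$, where $\eta$ is a vector of independent uniform signs. Then $B^T\xi=0$, and
$$\mathbb E(\alpha^T\xi)^2=\|W\alpha\|^2-(W\alpha)^T\Pi(W\alpha).$$
This gives (a). For (b), take $\alpha=1_J$ and note that the principal submatrix of $\Pi$ on $J$ is positive semidefinite with trace at most $\theta(J)$. □

Our algorithms never construct these random directions. Their existence shows that a local search can continue.

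Let $Q\subseteq[0,1]^n$ be a rational polytope with a separation oracle, and let $\Gamma_1,\Gamma_2,\dots$ be polynomially many smooth functions on $Q$. We call the functions *tractable* if both of the following hold:

- their values and their derivatives of order at most three are polynomially bounded;
- their values and first two derivatives can be estimated in polynomial time, within any inverse polynomial error and with exponentially small failure probability.

A point $u\in Q$ is *movable* if there is a bounded random vector $y$, parallel to $Q$ and not almost surely zero, such that
$$\nabla\Gamma_j(u)^Ty=0\quad\text{and}\quad\mathbb E\,y^T\nabla^2\Gamma_j(u)\,y\le0\qquad\text{for all }j.$$
For $\kappa>0$, define
$$\Phi(u)=\sum_j\max\{\Gamma_j(u),0\}^3+\kappa\sum_{i=1}^n(1-u_i^2).$$

**Lemma 4.** *Let the $\Gamma_j$ be tractable, let $\kappa,\zeta\in(0,1]$ be at least inverse polynomial, and let $u^0$ lie in the relative interior of $Q$. Suppose that every relative interior point $u$ with $\Phi(u)\le\Phi(u^0)$ is movable. Then, in randomized polynomial time, we can find a point $u$ on the relative boundary of $Q$ with $\Phi(u)\le\Phi(u^0)+\zeta$.*

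*Proof.* Writing $\Gamma_j^+=\max\{\Gamma_j,0\}$, we have
$$\nabla^2\Phi=\sum_j\big(6\Gamma_j^+\nabla\Gamma_j\nabla\Gamma_j^T+3(\Gamma_j^+)^2\nabla^2\Gamma_j\big)-2\kappa\,\mathrm{Id}.$$
This Hessian has a polynomial Lipschitz constant $\Lambda\ge1$. At a movable point, $\mathbb E\,y^T\nabla^2\Phi\,y\le-2\kappa\,\mathbb E\|y\|^2$. So the Hessian, restricted to the directions of $Q$, has an eigenvalue at most $-2\kappa$.

Put $s_0=\kappa/\Lambda$ and $\omega=\min\{\zeta,\kappa s_0/8\}$. From an estimate of the Hessian, compute a rational vector $h$ parallel to $Q$ with $\|h\|\le1$ and $h^T\nabla^2\Phi(u)h\le-\kappa$. From an estimate of the gradient, choose the sign of $h$ so that $\nabla\Phi(u)^Th\le\omega$. For $0\le s\le s_0$ with $u+sh\in Q$, Taylor's theorem gives
$$\Phi(u+sh)\le\Phi(u)+\omega s-\kappa s^2/3.$$

If $u+s_0h$ is in the relative interior, move there and repeat. This lowers $\Phi\ge0$ by at least $\kappa s_0^2/5$, so it happens polynomially many times. Otherwise, stop where the segment meets the boundary. This raises $\Phi$ by at most $\zeta$.

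The directions of $Q$ and the last step length are computed from the oracle [11]. The vectors $h$ can be chosen with polynomial encoding length, independent of that of $u$. Each move therefore adds only polynomially many bits to the common denominator of $u$. □

Both of our algorithms use Lemma 4 as follows. There are at most $2m$ coordinates, and all $\Gamma_j$ are initially non-positive. The lemma is called at most $(m+1)^2$ times. Between calls, we only remove coordinates, remove functions, or decrease the current values of functions. Given $\epsilon$, we take $\kappa=\epsilon^3/(2m)$ and $\zeta=\epsilon^3/(m+1)^2$. Then $\Phi\le2\epsilon^3$ throughout. Hence
$$\Gamma_j<2\epsilon\qquad\text{for all }j\tag{3}$$
holds at every point visited, and at every point whose movability must be checked.

Our functions will be composed of $L_v/b(v)$ and $\pi_\gamma$, with $\ell_v(\delta(v))\le Hb(v)$ for a parameter $H\geq 1$. By multilinearity, a derivative of $L_v$ of order at most three is a signed sum of at most eight values of $L_v$. These values can be estimated by sampling. The first three derivatives of $\pi_0$ are bounded on $[0,1/2]$, and those of $\pi_\gamma$ are polynomial in $K$ on $[1/K,1/2]$. The functions are thus tractable, where "polynomial" refers to the input size, $H$ and $K$.

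## 3 Spanning Trees with Load Constraints

Let $\mathrm{P_T}$ be the convex hull of the spanning trees of $G$. We are given $x^0\in\mathrm{P_T}$ and $H\ge1$ with
$$L_v(12x^0)\le b(v)\quad\text{and}\quad\ell_v(\delta(v))\le Hb(v)\qquad\text{for all }v.\tag{4}$$

The algorithm imposes no constraint at the vertices themselves. Instead, each edge has an auxiliary variable $z(e)\in[0,1/2]$ that bounds $x(e)$, and this bound shrinks as the ends of $e$ become loaded. An edge is *accepted* when $z(e)$ reaches $1/2$, and its $x$-value is no longer bounded in this way. Let $U$ denote the set of edges that are neither accepted nor deleted.

Put $q(e)=\pi_0(z(e))=3z(e)/(1+4z(e))$, with $q(e)=0$ for deleted edges. For the remaining edges, $z(e)\le q(e)\le3z(e)$, and accepted edges have $q(e)=1/2$. Let $q^{-e}$ be $q$ with coordinate $e$ set to zero. With $\epsilon=1/(12mH)$, define for $e\in U$
$$\Delta_e=\sum_{v\text{ an end of }e}\frac{L_v(q^{-e})}{24\,b(v)},\qquad \Gamma_e(x,z)=2x(e)+2\epsilon-z(e)+q(e)\Delta_e .$$

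**Algorithm for spanning trees**

**Input:** $G$, $c$, the load functions, $b$, and $x^0\in\mathrm{P_T}$ satisfying (4).

**Output:** A spanning tree $T$.

**Step 1:** Set $x:=x^0$ and $z(e):=\min\{1/2,\,4x^0(e)+4\epsilon\}$. Accept the edges with $z(e)=1/2$.

**Step 2:** Delete all edges with $x(e)=0$. If $x(U)\le1$, output a cheapest spanning tree of the remaining graph that has at most one edge of $U$, and stop.

**Step 3:** Let $Q$ consist of the pairs $(x',z')$ such that $x'$ lies in the minimal face of $\mathrm{P_T}$ containing $x$, and
$$c^Tx'=c^Tx^0,\qquad x'(U)\ge1,\qquad z'\in[0,1/2]^U.$$
Move $(x,z)$ to the relative boundary of $Q$ by Lemma 4, using the functions $\Gamma_e$, $e\in U$.

**Step 4:** Accept the edges $e\in U$ with $z(e)=1/2$, one at a time. Return to Step 2.

**Theorem 1.** *For arbitrary load functions satisfying (4), the algorithm runs in time polynomial in the input size and $H$. It returns a spanning tree $T$ with $c(T)\le c^Tx^0$. For every vertex $v$, there is a set $X_v$ of at most one edge such that*
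$$L_v\big(\tfrac12 1_{T\setminus X_v}\big)\le24\,b(v).$$

*Proof.* Initially $q\le12x^0+12\epsilon\mathbf 1$, and so
$$L_v(q)\le L_v(12x^0)+12\epsilon mHb(v)\le2b(v).$$
Hence $\Delta_e\le1/6$ and $q(e)\Delta_e\le z(e)/2$, which gives $\Gamma_e\le0$ for $e\in U$.

Deleting an edge can only decrease the remaining $\Gamma_e$, and accepting one leaves them unchanged. Lemma 5 below supplies the movability needed in Step 3. Thus (3) holds, that is,
$$z(e)>2x(e)+q(e)\Delta_e\qquad\text{for all }e\in U.\tag{5}$$
In particular $z(e)>0$, so Step 3 starts in the relative interior of $Q$. It ends with $x$ in a smaller face, with some $z(e)=1/2$, or with $x(U)=1$. Step 3 is therefore executed at most $2m+1$ times.

At termination, $x$ lies in $\mathrm{P_T}\cap\{x:x(U)\le1\}$. This polytope is integral by the matroid intersection theorem [8]. So $T$ exists, can be found in polynomial time, and has cost at most $c^Tx=c^Tx^0$.

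Since $q(e)\ge z(e)$, inequality (5) gives $\Delta_e<1$. Hence
$$L_v(q^{-e})<24\,b(v)\qquad\text{whenever }e\in U\cap\delta(v).\tag{6}$$
Fix $v$, and consider three cases.

- If $T$ contains an edge $e\in U\cap\delta(v)$, put $X_v=\{e\}$ and use (6) at termination.
- Otherwise, if some edge of $\delta(v)$ was accepted in Step 4, let $e$ be the last such edge. Put $X_v=\{e\}$ and use (6) just before $e$ was accepted.
- Otherwise, put $X_v=\emptyset$ and use the initial bound $L_v(q)\le2b(v)$.

In each case, all edges of $(T\cap\delta(v))\setminus X_v$ had $q$-value $1/2$ at the moment considered. The claim follows by monotonicity. □

**Lemma 5.** *In Step 3, every relative interior point of $Q$ that satisfies (5) is movable.*

*Proof.* The tight rank constraints at a point of a matroid base polytope are spanned by those of a chain of sets [8]. The successive differences of this chain partition the remaining edges into *blocks*. Each block $B$ has a positive integer value $x(B)$. A vector $y$ is parallel to the minimal face exactly when $y(B)=0$ for all blocks. Let $k$ be the number of blocks contained in $U$.

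Given a direction $\xi\in\mathbb R^U$ for $z$, define a direction $y$ for $x$, linear in $\xi$, as follows. For $e\in U$, put $y(e)=-\frac12(\nabla_z\Gamma_e)^T\xi$. Then the derivative of $\Gamma_e$ along $(y,\xi)$ is zero. In each block $B$ that contains an accepted edge, choose one such edge and set its $y$-value so that $y(B)=0$. Put $y=0$ on all other accepted edges.

For $(y,\xi)$ to be parallel to $Q$, it remains to satisfy $k$ block equations and $c^Ty=0$. By (5),
$$z(U)>2x(U)\ge2\max\{k,1\}\ge k+1.$$
So Lemma 3 applies with $\theta=z$. Part (b), applied to singletons, gives
$$\sigma_e\le\frac{\mathbb E\xi_e^2}{1-z(e)}\le(1+2z(e))\,\mathbb E\xi_e^2 .$$
Hence $\xi$ is not almost surely zero, and by part (a) it satisfies (2) with $\gamma=0$.

The only nonlinear term of $\Gamma_e$ is $q(e)\Delta_e$. It is the expectation at $R(q)$ of the monotone function
$$S\mapsto 1[e\in S]\sum_{v\text{ an end of }e}\frac{\ell_v(S\setminus\{e\})}{24\,b(v)}.$$
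Lemma 2 now gives the required second-order inequality. □

**Corollary 1.** *Let the loads be subadditive. Let $x\in\mathrm{P_T}$, and suppose that $L_v(x)\le b(v)$ and $\ell_v(\{e\})\le b(v)$ for all $v$ and $e$. In randomized polynomial time, we can find a spanning tree $T$ with $c(T)\le c^Tx$ and $\ell_v(T)\le577\,b(v)$ for all $v$.*

*Proof.* By (1), Theorem 1 applies with the bounds $12b(v)$ and $H=m$. Using (1) again,
$$\ell_v(T)\le2L_v(\tfrac121_{T\setminus X_v})+\ell_v(X_v)\le(2\cdot24\cdot12+1)\,b(v).\qquad\square$$

**Corollary 2.** *For each $v$, let $\mathcal A_v\subseteq2^{\delta(v)}$ be a down-closed family given by a membership oracle. Let $x\in\mathrm{P_T}$, and suppose that $\Pr[R(12x)\cap\delta(v)\in\mathcal A_v]\ge49/50$ for all $v$. In randomized polynomial time, we can find a spanning tree $T$ with $c(T)\le c^Tx$ such that each $T\cap\delta(v)$ is the union of two members of $\mathcal A_v$ and at most one further edge.*

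*Proof.* Apply Theorem 1 with $\ell_v(S)=1[S\notin\mathcal A_v]$, $b(v)=1/50$ and $H=50$. Split $(T\cap\delta(v))\setminus X_v$ uniformly at random into two parts. Each part lies outside $\mathcal A_v$ with probability at most $24/50$. So some split has both parts in $\mathcal A_v$. □

**Corollary 3.** *Let $\ell_v(F)=\|\sum_{e\in F\cap\delta(v)}w(e,v)\|_p$, where $w(e,v)\in\mathbb Q_+^d$ and $p\ge2$ is an integer. Then* LoadBoundedTree *has a randomized $(1,O(p/\log p))$-approximation, running in time polynomial in the input size and $p$. For $p=\infty$, it has a randomized polynomial-time $(1,O(\log d/\log\log d))$-approximation.*

*Proof.* Delete every edge that overloads one of its ends by itself. The incidence vector of a feasible tree satisfies the convex constraints
$$\Big\|\sum_{e\in\delta(v)}x(e)w(e,v)\Big\|_p\le b(v),\qquad\sum_{e\in\delta(v)}x(e)\|w(e,v)\|_p^p\le b(v)^p.$$
The second holds because the weights are non-negative. By the ellipsoid method and binary search on the cost, we find $x\in\mathrm{P_T}$ of cost at most the optimum that satisfies both constraints with $2b(v)$ in place of $b(v)$.

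For independent non-negative random variables $Y_e$, Rosenthal's inequality in the sharp form of [14] states that
$$\mathbb E\Big(\sum_eY_e\Big)^p\le\big(O(p/\log p)\big)^p\Big[\Big(\sum_e\mathbb EY_e\Big)^p+\sum_e\mathbb EY_e^p\Big].$$
Summing over the $d$ coordinates and applying Jensen's inequality gives $L_v(x)=O(p/\log p)\,b(v)$. Now use Corollary 1.

For the maximum norm, take $p=\max\{2,\lceil\log_2d\rceil\}$. This changes the norm by a factor of at most 2. □

The dependence on $d$ is nearly optimal. To encode vector scheduling, join the machines by weightless edges and join each job to every machine. That problem is hard to approximate within $(\log d)^{1-\varepsilon}$ unless NP has zero-error quasi-polynomial-time algorithms [19].

We close this section by showing that the conclusion of Corollary 2 is tight.

*The further edge is needed.* Take a path $v_1,\dots,v_{600}$ with $x=1$ on its edges. Join a new vertex $s$ to each $v_i$ by an edge with $x=1/600$. Let $v_i$ accept exactly the sets that avoid $sv_i$, and let $s$ accept every set. The hypothesis holds. Yet every spanning tree uses some edge $sv_i$, and this edge lies in no member of $\mathcal A_{v_i}$.

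*One acceptable set does not suffice, even with any fixed number $r$ of further edges.* Join a vertex $v$ to each of $k$ unconstrained vertices by a bundle of 24 parallel edges with $x=1/24$. Let $v$ accept the sets that miss more than $r$ bundles. The sample $R(12x)$ misses each bundle independently with probability $2^{-24}$, so the hypothesis holds for large $k$. But a spanning tree meets every bundle.

## 4 Survivable Networks with Load Constraints

In this section $c\ge0$. Let
$$\mathrm{P_N}(f)=\{x\in[0,1]^E: x(\delta(S))\ge f(S)\text{ for all }S\subseteq V\}.$$
We assume a polynomial-time separation oracle for this polytope. For local edge-connectivity requirements, minimum cut computations provide one.

We use three facts from Jain [13].

- For $F\subseteq E$, the residual function $f_F(S)=f(S)-|F\cap\delta(S)|$ is skew supermodular.
- At any feasible point with $0<x<1$, the cut vectors of the tight sets have a basis given by a laminar family of tight sets. The uncrossing proof of this fact does not require an extreme point.
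- Any feasible $x$ can be rounded in polynomial time to an integral solution of cost at most $2c^Tx$.

The count in Lemma 5 fails here. If $x$ is spread over many long paths, the number of independent tight cuts can far exceed $x(E)$. We will therefore move whole paths at a time. We first give one rounding pass that leaves a few exceptional edges at each vertex, and then apply it at successively coarser scales.

Let $K\ge4$ be an integer, and let $x^0\in\mathrm{P_N}(f)$ have all its non-zero entries at least $1/K$. Put
$$\gamma=\frac1{2\lceil\log_2K\rceil},\qquad\beta(K)=\frac{17}{\gamma^2}=68\lceil\log_2K\rceil^2,\qquad\epsilon=\frac12 .$$
The algorithm maintains a set $F$ of chosen edges, a set $U$ of undecided edges, a set $A$ of active vertices, and a point $x\in\mathrm{P_N}(f_F)$ on the graph $(V,U)$.

For $e\in U$, put $z(e)=4x(e)+1/K$ and $q(e)=\pi_\gamma(z(e))$. Put $q=1/3$ on $F$, and $q=0$ on all other edges. For $v\in A$, define
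$$\Gamma_v(x)=\frac{L_v(q)-L_v(30x^0)}{b(v)}.$$

**Algorithm for one rounding pass**

**Input:** $G$, $c$, $f$, the load functions, $b$, $K$ and $x^0$.

**Output:** An $f$-connected set $F$ and sets $X_v\subseteq\delta(v)$.

**Step 1:** Set $x:=x^0$, $U:=E$, $F:=\emptyset$ and $A:=V$.

**Step 2:** Discard the edges of $U$ with $x(e)=0$. Move those with $x(e)\ge1/16$ to $F$.

**Step 3:** For each $v\in A$ with $|U\cap\delta(v)|\le\beta(K)$, set $X_v:=U\cap\delta(v)$ and remove $v$ from $A$.

**Step 4:** If $A=\emptyset$, round $x$ by Jain's algorithm, add the resulting edges to $F$, and stop.

**Step 5:** Let $Q$ consist of the points $x'$ in the minimal face of $\mathrm{P_N}(f_F)$ containing $x$ that satisfy $c^Tx'=c^Tx$ and $x'\le1/16$. Move $x$ to the relative boundary of $Q$ by Lemma 4, using the functions $\Gamma_v$, $v\in A$. Return to Step 2.

**Theorem 2.** *Let $x^0\in\mathrm{P_N}(f)$ have non-zero entries at least $1/K$, and let the load functions satisfy $\ell_v(\delta(v))\le Hb(v)$. The algorithm runs in time polynomial in the input size, $H$ and $K$, and accesses the loads only through estimates of $L_v$. It returns an $f$-connected set $F$ with $c(F)\le16c^Tx^0$, and sets $X_v$ with $|X_v|\le\beta(K)$, such that*
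$$L_v\big(\tfrac131_{F\setminus X_v}\big)\le L_v(30x^0)+b(v)\qquad\text{for all }v.$$

*Proof.* After the first execution of Step 2, every $e\in U$ has $1/K\le z(e)\le5x^0(e)$. Since $K^{2\gamma}\le2$,
$$q(e)\le(3z(e))^{1/(1+2\gamma)}\le3z(e)K^{2\gamma}\le30x^0(e).$$
The same bound holds on $F$. So all $\Gamma_v$ start non-positive.

An edge that later moves to $F$ has $x(e)=1/16$. Then $z(e)\ge1/4$, so $\lambda_\gamma(z(e))\ge3/5$ and $q(e)\ge3/8>1/3$. Thus Step 2 never increases $q$, nor any $\Gamma_v$.

Lemma 6 below supplies the movability needed in Step 5. Each execution of that step reaches a smaller face or brings an edge to $1/16$. There are therefore at most $(m+1)^2$ executions, and (3) holds.

When $v$ leaves $A$, inequality (3) reads $L_v(q)<L_v(30x^0)+b(v)$. Every edge of $\delta(v)$ chosen later belongs to $X_v$. This proves the bound on the load.

Finally, $c(F)+16\sum_{e\in U}c(e)x(e)$ never increases. This proves the bound on the cost. □

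**Lemma 6.** *In Step 5, every relative interior point $x$ of $Q$ is movable.*

*Proof.* We work in the graph $(V,U)$, where $0<x<1/16$. Let $\mathcal L$ be a laminar family whose cut vectors form a basis for those of the tight sets. For $S\in\mathcal L$, the value $x(\delta(S))$ is a positive integer. Regard $\mathcal L\cup\{V\}$ as a rooted tree. The *ring* of a node $S$ is $S$ minus the union of its children. The rings partition $V$.

(i) *We decompose $x$ into routes.* Suppose that $S\in\mathcal L$ has exactly one child $S'$. Let $\mathrm{Out}(S)$ be the set of edges between its ring and $V\setminus S$, and let $\mathrm{In}(S)$ be the set of edges between its ring and $S'$. Then
$$1_{\delta(S)}-1_{\delta(S')}=1_{\mathrm{Out}(S)}-1_{\mathrm{In}(S)}.\tag{7}$$
Call such an $S$ *transit* if its ring contains no active vertex and $x(\mathrm{Out}(S))=x(\mathrm{In}(S))$. Call all other members of $\mathcal L$ *special*. A vector $y$ is *balanced* if $y(\mathrm{Out}(S))=y(\mathrm{In}(S))$ for every transit $S$.

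In the support of a non-zero balanced vector $y\geq0$, we find a *route* as follows. Start with any edge. If both of its ends lie in one ring, this edge alone is a route. Otherwise, suppose that an extreme end of the current sequence of edges lies in the ring of a transit set $S$. Its edge belongs to one of $\mathrm{In}(S)$ and $\mathrm{Out}(S)$. By balance, the support contains an edge of the other set, and we append that edge.

Each edge corresponds to the path in the tree between the rings of its ends. The concatenation of these paths never turns back, so it is a simple path. The process therefore stops, with its two extreme ends in different non-transit rings.

The incidence vector of a route is balanced. Subtracting routes repeatedly, we obtain
$$x=\sum_{P\in\mathcal P}x_P1_P,\qquad x_P>0.$$
Among the ends of the edges of a route, at most two lie in non-transit rings, and they are at distinct vertices. Let $N$ be the set of edges incident with $A$. It follows that a route contains at most two edges of $N$, and at most one edge of $\delta(v)$ for each $v\in A$.

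(ii) *We count the equations.* Let $\mu=\sum_Px_P$. The edge ends in non-transit rings have total $x$-weight at most $2\mu$. There are three kinds of special sets.

- If $S$ is childless, or has one child and $x(\mathrm{Out}(S))\ne x(\mathrm{In}(S))$, then its ring holds weight at least 1. This follows from integrality and (7). There are at most $2\mu$ such sets.
- The sets with two or more children are no more numerous than the childless sets. There are at most $2\mu$ of them.
- Every remaining special set has an active vertex in its ring. There are at most $|A|$ of them.

For $\xi\in\mathbb R^{\mathcal P}$, let $y=\sum_P\xi_P1_P$. We impose
$$y(\delta(S))=0\ \ (S\text{ special}),\qquad\nabla\Gamma_v(x)^Ty=0\ \ (v\in A),\qquad c^Ty=0.\tag{8}$$
Since $A\neq\emptyset$, these are at most $4\mu+3|A|$ equations. The vector $y$ is balanced. So (7), with induction from the leaves, gives $y(\delta(S))=0$ for all $S\in\mathcal L$. Hence $y$ is parallel to $Q$.

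(iii) *We find routes that pay for the active vertices.* We claim that there are $Z\subseteq N$ and $\mathcal R\subseteq\mathcal P$ with the following properties:

- each route of $\mathcal R$ contains an edge of $N\setminus Z$;
- each edge of $N\setminus Z$ lies on at most one route of $\mathcal R$;
- $\gamma|\mathcal R|>3|A|+|Z|$.

Take a maximal family $\mathcal M\subseteq\mathcal P$ of routes that meet $N$, no two of which share an edge of $N$. If $\gamma|\mathcal M|>3|A|$, let $Z=\emptyset$ and $\mathcal R=\mathcal M$.

Otherwise, let $Z$ consist of the edges of $N$ on routes of $\mathcal M$. Then $|Z|\le6|A|/\gamma$. By maximality, a route through an edge of $N\setminus Z$ also meets $Z$, so it has only one edge in $N\setminus Z$. Form $\mathcal R$ by choosing one route through each edge of $N\setminus Z$. Step 3 ensures that $|N|>\beta(K)|A|/2$. As $\gamma\le1/4$,
$$\gamma|\mathcal R|-|Z|=\gamma|N|-(1+\gamma)|Z|>\Big(\frac{17}{2\gamma}-\frac6\gamma-6\Big)|A|\ge4|A|.$$
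This proves the claim.

(iv) *We choose the direction.* Add the equations $y(e)=0$, $e\in Z$, to (8). Put $\theta_P=4x_P+\gamma\,1[P\in\mathcal R]$. Then $\theta(\mathcal P)=4\mu+\gamma|\mathcal R|$ exceeds the number of equations. Let $\xi$ and $\sigma$ be given by Lemma 3.

Let $J_e$ be the set of routes through $e$, so that $y(e)=\xi(J_e)$. For $e\in N\setminus Z$, we have $\theta(J_e)\le4x(e)+\gamma\le1/2$. Lemma 3(b) gives
$$\sigma(J_e)\le(1+2\gamma+2z(e))\,\mathbb E\,y(e)^2.\tag{9}$$
For $v\in A$, the sets $J_e$ with $e\in\delta(v)$ are pairwise disjoint. Since $y=0$ on $Z$, Lemma 3(a) gives
$$\mathbb E\Big(\sum_{e\in\delta(v)}\alpha_ey(e)\Big)^2\le\sum_{e\in\delta(v)\setminus Z}\alpha_e^2\,\sigma(J_e).$$
Together with (9), this shows that the direction $4y$ of $z$ satisfies (2) on $\delta(v)$. By Lemma 2, $\mathbb E\,y^T\nabla^2\Gamma_v(x)\,y\le0$.

It remains to check that $y$ is not almost surely zero. If some $P\in\mathcal R$ has $\sigma_P>0$, this follows from (9), applied to an edge of $P$ in $N\setminus Z$. Otherwise, take an edge $e$ of any route with $\sigma_P>0$, and let $J=\{P'\in J_e:\sigma_{P'}>0\}$. Then $y(e)=\xi(J)$ and $\theta(J)\le4x(e)<1$. Lemma 3(b) gives $\mathbb E\,y(e)^2>0$. □

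For subadditive loads, we can make the exceptional edges harmless by rounding to multiples of $1/k$ rather than to integers.

**Lemma 7.** *Let the loads be subadditive, with $\ell_v(\{e\})\le b(v)$ for all $v$ and $e$. Let $x\in\mathrm{P_N}(f)$ have non-zero entries at least $1/K$, and let $k\ge1$ be an integer. In randomized time polynomial in the input size, $K$ and $k$, we can find $x'\in\mathrm{P_N}(f)$ whose entries are multiples of $1/k$, such that*
$$c^Tx'\le16c^Tx,\qquad L_v(x')\le90L_v(x)+\Big(3+\frac{\beta(K)}k\Big)b(v)\quad\text{for all }v.$$

*Proof.* Replace each edge $e$ by $k$ parallel copies, each with cost $c(e)$ and value $x(e)$. For a vector $q$ on the copies with entries in $[0,1]$, let $\bar q(e)$ be its average over the copies of $e$. Then $q$ is feasible for the skew supermodular function $kf$ exactly when $\bar q\in\mathrm{P_N}(f)$.

Give a set $S$ of copies the load $L_v(\overline{1_S})$, which is at most $mb(v)$. By multilinearity, the expected load of $q$ in the new instance is $L_v(\bar q)$, and this can be estimated by sampling.

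Apply Theorem 2 to the new instance, obtaining $F$ and the sets $X_v$. Put $x'=\overline{1_F}$. The bound on the cost is immediate. By (1),
$$L_v(x')\le3L_v\big(\tfrac13\overline{1_{F\setminus X_v}}\big)+L_v\big(\overline{1_{X_v}}\big)\le3\big(L_v(30x)+b(v)\big)+\frac{\beta(K)}k\,b(v).$$
Finally, $L_v(30x)\le30L_v(x)$, again by (1). □

**Theorem 3.** *Let $c\ge0$, let $\mathrm{P_N}(f)$ have a separation oracle, and let the loads be subadditive. Let $x\in\mathrm{P_N}(f)$, and suppose that $L_v(x)\le b(v)$ and $\ell_v(\{e\})\le b(v)$ for all $v$ and $e$. In randomized polynomial time, we can find an $f$-connected set $F$ with*
$$c(F)\le2^{O(\log^*m)}c^Tx,\qquad\ell_v(F)\le2^{O(\log^*m)}b(v)\quad\text{for all }v.$$
*For any fixed $t$, we can instead achieve $c(F)=O(c^Tx)$ and $\ell_v(F)=O(\log^{(t)}m)\,b(v)$.*

*Proof.* Define $x_0(e)=\min\{1,2x(e)\}$ if $x(e)\ge1/(2m)$, and $x_0(e)=0$ otherwise. We check that $x_0$ is feasible. Suppose that $\delta(S)$ has $j$ edges with $x(e)\ge1/2$; each now has value 1. If $j<f(S)$, the other edges of $\delta(S)$ have total $x_0$-value at least
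$$2\big(f(S)-j-\tfrac12\big)\ge f(S)-j.$$
Moreover, $c^Tx_0\le2c^Tx$ and $L_v(x_0)\le2b(v)$.

Let $K_0=\max\{m,4\}$ and $K_{i+1}=\beta(K_i)$. The non-zero entries of $x_0$ are at least $1/K_0$. Fix $s\ge1$. For $i=0,\dots,s-2$, obtain $x_{i+1}$ from $x_i$ by Lemma 7 with $K=K_i$ and $k=K_{i+1}$. Then $L_v(x_{i+1})\le90L_v(x_i)+4b(v)$, and by induction
$$L_v(x_i)\le(3\cdot90^i-1)\,b(v).$$
Apply Lemma 7 once more, to $x_{s-1}$ with $k=1$. The result is an $f$-connected set $F$ with
$$c(F)\le2\cdot16^sc^Tx,\qquad\ell_v(F)\le(3\cdot90^s+K_s)\,b(v).$$

We have $\beta(K)<K$ for $K>2^{15}$, and $\beta(\beta(K))\le\log_2K$ for all sufficiently large $K$. Hence $K_s\le2^{15}$ for some $s=O(\log^*m)$, which proves the first statement. For fixed $s$, we have $K_s=O((\log^{(s)}m)^2)$. Taking $s=t+1$ proves the second. □

**Corollary 4.** *For the loads of Corollary 3, and given a separation oracle for $\mathrm{P_N}(f)$,* LoadBoundedNetwork *has a randomized $(2^{O(\log^*m)},\,2^{O(\log^*m)}p/\log p)$-approximation. For $p=\infty$, the factor $p/\log p$ is replaced by $\log d/\log\log d$.*

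*Proof.* Repeat the proof of Corollary 3 with $\mathrm{P_N}(f)$ in place of $\mathrm{P_T}$, and Theorem 3 in place of Corollary 1. □

## 5 Concluding Remarks

For subadditive loads, a fractional spanning tree can be rounded at no extra cost so that every vertex loses only a constant factor against its expected load and its heaviest edge. The proof uses only the face structure of a base polytope and matroid intersection. It therefore applies to the bases of any matroid in which each element loads at most two vertices. In particular, it applies to scheduling on unrelated machines with subadditive machine loads.

For survivable networks, we have not obtained a constant factor. Each pass of Lemma 7 loses a constant, and we need $O(\log^*m)$ passes. Whether this factor can be removed, and whether the cost ratio can be brought down to the 2 known for linear loads [10], remain open.
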